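# Spatial Agility Versus Sub-Array Mismatch in Large Multi-Carrier Phased Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—The multi-carrier agile phased array radar CAESAR divides $L$ antennas among $K$ carriers and redraws the division in every pulse. This *spatial agility* can carry data, but it makes the sub-array beam patterns deviate from the scaled pattern of the full array. We determine how much agility must be given up to reduce the deviation. Consider a sector covering a fraction $w$ of all spatial frequencies. Require the root-mean-square deviation there to be at most $\eta$ times that of a random division, and put $\sigma=w\log(1/\eta)$. For fixed $K$, with $w$ and $\sigma$ below a constant depending on $K$, we prove that as $L\to\infty$ the largest agility is

$$\log K-(K-1)\sigma+O\big(w+e^{-\kappa/\sigma}\big)$$

nats per antenna, where $\kappa>0$ and the implied constant depend only on $K$. The deviation can thus be exponentially small in $1/w$ while most of the agility is kept, and for narrow sectors the tradeoff is linear to every order in $\sigma$. The upper bound holds for every array size and every choice of reference patterns. The lower bound is a block construction, for which we do not give an efficient encoder.

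## I. Introduction

Radars that share their spectrum benefit from waveforms that are hard to predict and simple to generate. Huang *et al.* [1] introduced two such schemes. Wideband multi-carrier agile radar (WMAR) radiates $K$ carriers from every antenna. CAESAR assigns a single carrier to each antenna, so that narrowband hardware suffices, and chooses the assignment at random. There are roughly $K^L$ assignments, and the choice among them can also convey a message [2].

The cost of this randomness is that each carrier sees a different, fluctuating beam pattern. The recovery guarantees of [1] treat CAESAR and WMAR alike by means of [1, Lemma 1], which replaces every sub-array gain by its value at the beam center. Away from the center the two radars differ by an error that changes from pulse to pulse. Work on the design of the frequency pattern, such as the coherence bounds in [3], does not address this error.

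The error can be reduced by restricting the assignments. A fixed periodic assignment nearly removes it in a sector free of grating lobes, but has no agility. We ask how closely CAESAR can reproduce the WMAR pattern when a given amount of agility is retained.

Here, we answer this question for large arrays, mean-square error, narrow sectors, and agility losses below a constant. Halving the error amplitude costs, asymptotically, $K-1$ bits per pulse for each beamwidth in the sector. A volume count suggests this value. The difficulty is that the antenna labels are discrete, while the required precision may be exponentially small in the number of antennas per constraint. We show that the volume count remains correct at this precision, apart from a term of order $w$ and a term smaller than every power of the loss. The main tool is a two-sided small-ball estimate whose hypotheses concern only a Cholesky factor and involve no Diophantine condition.

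Section II states the problem and the result. Section III describes the allocation method, and Section IV discusses earlier work. Section V contains the analysis, and Section VI concludes.

Throughout, logarithms are natural, $j=\sqrt{-1}$, $K\ge2$ is fixed, and $r=K-1$. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the $\ell_2$ norm of a sequence of vectors. Scalar matrices and filters act on such sequences coordinate by coordinate, and finite sequences are padded with zeros. The letter $C$ denotes a positive constant that depends at most on $K$ and may change between occurrences.

## II. Agility and Mismatch

In this section we recall the beam patterns of CAESAR, define the two quantities being traded,and state the main theorem.

### A. Preliminaries of CAESAR

Let $K$ divide $L$. An *allocation* is a sequence $a\in\{0,\dots,K-1\}^L$ in which each label occurs $L/K$ times. Antenna $l$ of a uniform linear array uses carrier $a_l$. The gains of the $k$-th sub-array and of the full array are

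$$\rho_k(\phi)=\sum_{l:\,a_l=k}e^{-jl\phi},\qquad \rho_{\rm W}(\phi)=\sum_{l=0}^{L-1}e^{-jl\phi}. \tag{1}$$

The spatial frequency $\phi$ is the phase difference between adjacent antennas, measured relative to the beam center. In the notation of [1], $\phi=2\pi\Omega_{n,k}d\,\delta_\vartheta/c$.

After receive beamforming and normalization by the peak gain, a scatterer is weighted by $(K\rho_k/L)^2$ in CAESAR and by $(\rho_{\rm W}/L)^2$ in WMAR [1, Appendix A].

### B. Mismatch Model

For $0<w<1$, define the *mismatch* $\mathcal M(a)\ge0$ by

$$\mathcal M(a)^2=\frac{K}{rL}\cdot\frac1{2\pi w}\int_{-\pi w}^{\pi w}\sum_{k=0}^{K-1}\Big|\rho_k(\phi)-\frac{\rho_{\rm W}(\phi)}K\Big|^2d\phi . \tag{2}$$

Independent uniform labels give ${\rm E}[\mathcal M^2]=1$. Since $|K\rho_k+\rho_{\rm W}|\le2L$, the squared difference between the two beamformed weights, averaged over $k$ and over the sector, is at most $4r\mathcal M^2/L$.

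For $0<\eta<1$, let

$$R_L(w,\eta)=\frac1L\log\#\{a:\mathcal M(a)\le\eta\},\qquad \sigma=w\log\frac1\eta . \tag{3}$$

We call $R_L$ the *agility*. It is the largest entropy per antenna of a random allocation that always meets the specification.

### C. Main Result

**Theorem 1.** *For every $K\ge2$ there are $\kappa,C,\sigma_0>0$ such that the following holds for all $w,\eta\in(0,1)$ with $\sigma\le\sigma_0$.*

1. *For every multiple $L$ of $K$,*
$$R_L(w,\eta)\le\log K-(K-1)\sigma+2Kw+e^{-\kappa/\sigma}. \tag{4}$$
*If $\rho_{\rm W}/K$ in (2) is replaced by arbitrary fixed square-integrable reference patterns, one for each $k$, then (4) holds with $8Kw$ in place of $2Kw$.*

2. *If also $w\le\sigma_0$, then, as $L\to\infty$ through multiples of $K$,*
$$\liminf R_L(w,\eta)\ge\log K-(K-1)\sigma-C\big(w+e^{-\kappa/\sigma}\big). \tag{5}$$

The proof is given in Section V. Two regimes are of particular interest.

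First, suppose that $\sigma\log(1/w)\le\kappa$, so that both error terms are $O(w)$. The sector contains $wL$ beamwidths of size $2\pi/L$, and in the large-array limit each costs $(K-1)\log(1/\eta)+O(1)$ nats.

Second, fix $\sigma\le\sigma_0$, put $\eta=e^{-\sigma/w}$, and let $L\to\infty$ and then $w\to0$. The agility is within $Ce^{-\kappa/\sigma}$ of the line $\log K-(K-1)\sigma$. It has no correction of order $\sigma^2$, or of any higher power.

The next bound is elementary. It shows that a fixed positive agility is incompatible with mismatch that is superexponentially small in $1/w$.

**Proposition 2.** *For all $L$ and all $w,\eta\in(0,1)$, we have $R_L(w,\eta)\le(8\sigma+K)e^{-2\sigma}$.*

## III. Allocation Method

We produce the allocation as the output of a filter that attenuates the sector. The labels are selected in blocks, subject to conditions that keep the filter input under control.

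### A. Vector Model

Let $\mathcal V=\{\theta\in\mathbb R^K:\sum_k\theta_k=0\}$, a space of dimension $r$. Let $v_k\in\mathcal V$ be the $k$-th standard unit vector minus $\mathbf 1/K$. Then $|v_k|\le1$, and $\langle\theta,v_k\rangle=\theta_k$ for $\theta\in\mathcal V$.

Represent a labeling by $x_l=v_{a_l}$. For a square-summable sequence $y$ in $\mathcal V$, define its energy in the sector by

$$\mathcal E(y)=\frac1{2\pi}\int_{-\pi w}^{\pi w}\Big|\sum_ly_le^{-jl\phi}\Big|^2d\phi .$$

Then

$$\mathcal E(x)=\frac rK\,wL\,\mathcal M(a)^2,\qquad \mathcal E(y)\le\|y\|^2. \tag{6}$$

### B. Shaping Filter

Put $\omega=\pi w$. For $\Lambda>0$, define the outer function

$$O_\Lambda(z)=\exp\Big(-w\Lambda-\frac{2\Lambda}\pi\sum_{n\ge1}\frac{\sin n\omega}n z^n\Big). \tag{7}$$

The function $-\log|O_\Lambda|$ is $\Lambda$ times the Poisson integral of the indicator of the sector. Hence $O_\Lambda$ and $1/O_\Lambda$ are bounded causal filters. On the unit circle, $|O_\Lambda|$ equals $e^{-\Lambda}$ inside the sector and $1$ outside it.

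This filter has a long memory, which we shorten by adding zeros. For $w\le\epsilon\le1/2$, put $\lambda=1-\epsilon$ and

$$W(z)=\frac{\epsilon}{1-\lambda z},\qquad H(z)=\frac{\sqrt\lambda\,(1-z)}{1-\lambda z}.$$

On the circle $|1-\lambda z|^2=\epsilon^2+\lambda|1-z|^2$, so $|W|^2+|H|^2=1$. The shaping filter is

$$F(z)=O_\Lambda(z)H(z)H(ze^{j\omega})^4H(ze^{-j\omega})^4=\sum_{n\ge0}f_nz^n. \tag{8}$$

Its coefficients are real, and $|F|^2\le1-|W|^2$ on the circle. Write

$$f_0=e^{-s},\qquad d_i=1-\sum_{n\le i}f_n^2 .$$

Then $w\Lambda\le s\le w\Lambda+9\epsilon$. The numbers $d_i$ are positive and nonincreasing, and $d_0\le2s$.

**Lemma 3.** *Suppose that $w\Lambda\le1$. With an absolute constant $C$,*

$$d_i\le C\Big(\epsilon+\sqrt{w\Lambda/(i+1)}\Big). \tag{9}$$

*The function $F/W$ has a continuous third derivative on the circle, bounded by $C\epsilon^{-6}$. The coefficients of $F/(1-z)$ are absolutely summable.*

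*Proof.* See Appendix A.

Let $T=(f_{l-i})_{0\le i,l<B}$ be the lower triangular Toeplitz matrix of $F$. For $y\in\mathcal V^B$, define

$$\xi=T^{-1}y,\qquad Q(y)=\|\xi\|^2-\|y\|^2,\qquad e_i(y)=(F\xi)_{B+i}\quad(i\ge0).$$

The input $\xi$ produces the output $y$ within the block, followed by the *tail* $e(y)$.

**Lemma 4.** *Suppose that $w\Lambda\le1$. For $i\ge0$ and $n\ge1$,*

$$\|W\xi\|^2+\|e(y)\|^2\le Q(y), \tag{10}$$

$$|e_i(y)|^2\le d_iQ(y), \tag{11}$$

$$\sum_{i\ge2n}|e_i(y)|^2\le C(\epsilon^2n)^{-6}Q(y). \tag{12}$$

*Proof.* See Appendix B.

### C. Block Allocation

The method uses constants $C_0\ge3$, $b_0\le1$, $\kappa_1$ and $A\ge1$, which are fixed in Section V-D. Set

$$\epsilon=\max\{w,e^{-\kappa_1/\sigma}\},\qquad B=\lfloor b_0\epsilon^{-2}\rfloor,\qquad e^{-\Lambda}=\frac{\eta w}{A\epsilon}. \tag{13}$$

Call $y\in\mathcal V^B$ *admissible* if

$$Q(y)\le\frac{C_0}\epsilon,\qquad |e_i(y)|^2\le C_0d_i\log\frac1\epsilon\quad(0\le i<B^2). \tag{14}$$

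**Algorithm 1 (antenna allocation).** Start with an empty filter input. Repeat steps 1–3 for $\lfloor L/B\rfloor$ consecutive blocks, then perform step 4.

1. Compute the output $u\in\mathcal V^B$ that the earlier input produces in the current block.
2. Choose any labels $x\in\{v_0,\dots,v_{K-1}\}^B$ such that $x-u$ is admissible.
3. Append $T^{-1}(x-u)$ to the input.
4. Label the remaining antennas arbitrarily. Change as few labels as possible to make the sub-arrays equal in size.

After each block, the filter output agrees with all the labels selected so far. The main task is to count the choices in step 2, for every possible history.

## IV. Comparison to Related Schemes

For $K=2$, our problem is to count $\pm1$ sequences with a spectral notch of given width and depth.

*Spectral-null codes.* Freiman and Litsyn [4] counted sequences with a zero of fixed order $m$ at one frequency. For lengths divisible by a suitable power of two, their number is of order $2^LL^{-m^2/2}$. The possible lengths are studied further in [5]. Such a constraint has vanishing cost per symbol, whereas a deep notch of positive width has a positive cost.

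*Noise shaping.* Güntürk [6] obtained one-bit approximations of bandlimited signals with error exponentially small in the oversampling ratio. Deift, Güntürk and Krahmer [7] improved the exponent. The exponential scale, and the use of a filter with controlled input, come from this literature. Those results construct an approximation to each signal. Theorem 1 counts the sequences that approximate the same signal.

*Prediction theory.* The quantity $\sigma$ is the logarithmic integral in Szegő's prediction formula [8]. A finitely valued stationary process with an exact spectral gap is periodic [9]. Proposition 2 is a simple quantitative form of the prediction argument behind that fact.

*Local limit theorems.* We use Fourier inversion, as in [4] and in the work of Kuperberg, Lovett and Peled [10]. The latter treats exact integer constraints under divisibility and local decodability assumptions. Small-ball bounds such as those of Rudelson and Vershynin [11] require a Diophantine condition. We handle the unwanted peaks of the characteristic function by predicting, at each coordinate, which lattice point is relevant. This idea is related to the Erdős–Kahane argument for Bernoulli convolutions [12].

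We know of no earlier matching bounds for the number of sequences in the regime $\eta=e^{-\sigma/w}$.

## V. Performance Analysis

We first recall two Gaussian inequalities and state the small-ball estimate. We then deduce the two parts of Theorem 1.

### A. Preliminaries

Let $\zeta$ be a centered Gaussian vector with possibly singular covariance $S$. Let $h$ be even and log-concave, with $0<h\le1$. Anderson's inequality [13] states that

$${\rm E}\,h(\zeta+b)\le{\rm E}\,h(\zeta)\quad\text{for all }b. \tag{15}$$

Let $\Pi$ be the law of $\zeta$ reweighted by $h$ and normalized. The Brascamp–Lieb inequality [14, Thm. 4.1] gives

$${\rm Var}_\Pi(f)\le{\rm E}_\Pi\langle\nabla f,S\nabla f\rangle \tag{16}$$

for smooth $f$ with polynomially bounded gradient. A linear function $f$ of Gaussian variance $t$ has mean zero under $\Pi$. Applying (16) to $f$ and to $f^2$ yields

$${\rm E}_\Pi f^2\le t,\qquad {\rm E}_\Pi f^4\le5t^2. \tag{17}$$

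### B. Small-Ball Estimate

Let $\mathcal P$ be the set of probability vectors $p$ with $\min_kp_k\ge1/(2K)$. If $X=v_k$ with probability $p_k$, write

$$\varphi_p(\theta)={\rm E}\,e^{j\langle\theta,X-{\rm E}X\rangle},\qquad \theta\in\mathcal V.$$

Put $\alpha=1/(4K)$ and $G(\theta)=e^{-\alpha|\theta|^2/2}$. The following lemma majorizes $|\varphi_p|$ by a mixture of translates whose weight, seen from any prescribed point $m$, is barely more than one.

**Lemma 5.** *There are $\delta,\gamma,\kappa_0,s_0>0$, depending only on $K$, with the following properties. For each $p\in\mathcal P$ there is an even log-concave function $h_p$, with $e^{-C|\theta|^2}\le h_p(\theta)\le1$, such that*

$$|\varphi_p|=Gh_p\quad\text{and}\quad{\rm Re}\,\varphi_p\ge\tfrac12\qquad\text{on }|\theta|\le2\delta. \tag{18}$$

*For each $s\in(0,s_0]$ there are nonnegative measures $\nu_m^0,\nu_m^1$, depending measurably on $m\in\mathcal V$, such that for all $\theta$*

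$$|\varphi_p(\theta)|\le\int(Gh_p)(\theta-c)\,d\nu_m^0(c)+\int G(\theta-c)\,d\nu_m^1(c), \tag{19}$$

*and*

$$\int G\big(e^{-s}(c-m)\big)\,d\big(\nu_m^0+(1+\gamma)\nu_m^1\big)(c)\le1+e^{-\kappa_0/s}. \tag{20}$$

*Proof.* See Appendix C.

Now let $\Sigma$ be any real positive semidefinite $B\times B$ matrix. Write $(I+\Sigma)^{-1}=TT^{\mathsf T}$, where $T$ is lower triangular with positive diagonal. Define

$$Q(y)=\langle y,\Sigma y\rangle,\quad D=I-TT^{\mathsf T},\quad d_l=D_{ll},\quad\Delta=\det(I+\Sigma)^{-r/2}.$$

This agrees with the notation of Section III-B when $T$ is the Toeplitz matrix used there.

Let $X_0,\dots,X_{B-1}$ be independent, with laws $p_l\in\mathcal P$, and set

$$Z(b)={\rm E}\exp\big(-2K\,Q(X-{\rm E}X-b)\big),\qquad b\in\mathcal V^B.$$

**Theorem 6.** *There are $s_1,c_0>0$, depending only on $K$, with the following property. Suppose that $0<s\le s_1$ and $T_{ll}\ge e^{-s}$ for all $l$. Then there is a number $Z_0$ with*

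$$e^{-C\,{\rm tr}D}\Delta\le Z_0\le\Delta \tag{21}$$

*such that*

$$Z(b)\le\big(1+e^{-\kappa_0/s}\big)^BZ_0\quad\text{for all }b. \tag{22}$$

*If in addition*

$$Be^{-\kappa_0/s}+\sum_ld_l^2\le c_0, \tag{23}$$

*then the factor in (22) is at most $2$, and $Z(0)\ge Z_0/2$.*

*Proof.* See Appendix D.

The diagonal of $T$ satisfies

$$T_{ll}^{-2}=\min\{y^{\mathsf T}(I+\Sigma)y:\ y\in\mathbb R^B,\ y_l=1,\ y_i=0\text{ for }i<l\}.$$

Hence the hypothesis $T_{ll}\ge e^{-s}$ is preserved when $\Sigma$ is replaced by $\Sigma/2$.

### C. Upper Bounds on Agility

*Proof of Theorem 1, part 1.* Let $T$ be the $L\times L$ lower triangular Toeplitz matrix of $O_\Lambda$, with $\Lambda=\log(1/\eta)$. It is a contraction with diagonal $e^{-\sigma}$. Therefore $\Sigma=(TT^{\mathsf T})^{-1}-I$ is positive semidefinite, and $\Delta=e^{-r\sigma L}$.

The vector $T^{-1}y$ consists of the first $L$ entries of $O_\Lambda^{-1}y$. Parseval's identity gives

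$$Q(y)\le\|O_\Lambda^{-1}y\|^2-\|y\|^2=(\eta^{-2}-1)\mathcal E(y). \tag{24}$$

By (6), every allocation with mismatch at most $\eta$ has $Q(x)\le wL$. Apply (22) to independent uniform labels, with $s=\sigma$. The number of these allocations is at most

$$K^Le^{2KwL}Z(0)\le K^L\exp\big(2KwL-r\sigma L+Le^{-\kappa_0/\sigma}\big).$$

This proves (4) for any $\kappa\le\kappa_0$.

For arbitrary reference patterns, let $b$ represent one allocation that meets the specification, if there is one. Any other such allocation has $\mathcal E(x-b)\le4\eta^2wL$, by the triangle inequality. The same argument applies with $Z(b)$. ∎

*Proof of Proposition 2.* With the same $T$, each allocation being counted satisfies $\|T^{-1}x\|^2\le2L$. Also $(T^{-1}x)_l=e^\sigma(x_l-m_l)$, where $m_l$ depends only on the earlier labels.

The points $v_k$ are at mutual distance $\sqrt2$, so at most one lies at distance less than $1/\sqrt2$ from $m_l$. For $\tau>0$, the count is therefore at most

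$$e^{2\tau L}\sum_xe^{-\tau\|T^{-1}x\|^2}\le e^{2\tau L}\big(1+re^{-\tau e^{2\sigma}/2}\big)^L.$$

Take $\tau=4\sigma e^{-2\sigma}$. ∎

### D. Analysis of Algorithm 1

We choose $C_0,b_0,\kappa_1,A$ in this order, depending only on $K$. We then choose $\sigma_0$, which makes $\epsilon$ as small as needed.

By (13), and since $w\log(\epsilon/w)\le\epsilon$,

$$s\le\sigma+(10+\log A)\epsilon .$$

Also $\sigma\log(1/\epsilon)\le\kappa_1$. For small $\epsilon$ it follows that

$$s\log(1/\epsilon)\le2\kappa_1,\qquad w\Lambda\le s\le\min\{1,s_1\}. \tag{25}$$

Lemma 3 now gives, with absolute constants,

$${\rm tr}D\le C/\epsilon,\qquad\sum_{l<B}d_l^2\le C\big(\epsilon^2B+s\log(eB)\big)\le C(b_0+\kappa_1). \tag{26}$$

If $\kappa_1\le\kappa_0/6$, then $Be^{-\kappa_0/s}\le\epsilon$. Thus (23) holds once $b_0,\kappa_1$ and $\epsilon$ are small.

**Lemma 7.** *Suppose that all completed blocks are admissible. Then the filter output after the last completed block has squared norm at most $C/\epsilon$. In the next block, $\max_l|u_l|\le1/(8K)$.*

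*Proof.* Number the completed blocks backwards by $g=0,1,\dots$. Block $g$ contributes its tail from index $gB$ onwards. By (10), (12) and (14), this contribution has norm at most

$$C(1+g)^{-3}\epsilon^{-1/2}. \tag{27}$$

Here $C$ depends on $b_0$ and $C_0$. Summing over $g$ proves the first claim.

For the second claim we split the blocks into three groups.

- The block $g=0$ contributes at most $2\sqrt{C_0\kappa_1}$ to $|u_l|$, by (14), (25) and $d_l\le2s$.
- For $1\le g\le\epsilon^{-1/3}$, we have $gB+l<B^2$ and $d_{gB+l}\le C\epsilon$. By (14), these blocks contribute at most $C\epsilon^{1/6}\sqrt{\log(1/\epsilon)}$ in total.
- By (27), the remaining blocks contribute at most $C\epsilon^{1/6}$.

Choose $\kappa_1$ so that $2\sqrt{C_0\kappa_1}\le1/(16K)$, and then take $\epsilon$ small. ∎

**Lemma 8.** *After any history of admissible blocks, step 2 has at least $K^B\exp(-rsB-C/\epsilon)$ choices.*

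*Proof.* Let $P$ be the product law with $p_l=\mathbf 1/K+u_l$. By Lemma 7, $p_l\in\mathcal P$, and ${\rm E}_PX=u$. Put $Y=X-u$, and define the probability law

$$P^*(x)=P(x)\,e^{-2KQ(x-u)}/Z(0).$$

Theorem 6 and (26) give

$$Z(0)\ge\tfrac12e^{-rsB-C/\epsilon},\qquad Z(b)\le4Z(0)\ \text{ for all }b. \tag{28}$$

We show that each of three conditions holds with $P^*$-probability at least $3/4$.

*1) The bound on $Q$.* For $t\ge0$ we have $(1+t)/(1+t/2)\le e^{t/(1+t)}$. Hence

$$\det(I+\Sigma)\le e^{{\rm tr}D}\det(I+\Sigma/2).$$

Applying (22) to $\Sigma/2$ gives

$${\rm E}_{P^*}e^{KQ(Y)}=\frac{{\rm E}_Pe^{-KQ(Y)}}{Z(0)}\le4e^{C/\epsilon}.$$

This $C$ does not depend on $C_0,b_0,\kappa_1$ or $A$. By Markov's inequality, a sufficiently large $C_0$ makes $Q(Y)\le C_0/\epsilon$ hold with probability at least $3/4$.

*2) The bounds on the tail.* Let $\ell(y)$ be one coordinate of $e_i(y)$ in an orthonormal basis of $\mathcal V$. By (11), $\ell(y)^2\le d_iQ(y)$. Thus $\ell(y)=\langle y,\Sigma b\rangle$ for some $b$ with $Q(b)\le d_i$. Completing the square and using (28),

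$${\rm E}_{P^*}e^{4K\tau\ell(Y)}=e^{2K\tau^2Q(b)}\frac{Z(\tau b)}{Z(0)}\le4e^{2K\tau^2d_i}\qquad(\tau\in\mathbb R).$$

It follows that $P^*(|\ell(Y)|>t)\le8e^{-2Kt^2/d_i}$. A union bound over coordinates and indices shows that the second condition in (14) fails with probability at most $8rB^2\epsilon^{2C_0}$. This is at most $1/4$ for small $\epsilon$.

*3) A bound on individual probabilities.* Let $P'$ be the product law whose label probabilities are proportional to the squares of those of $P$. Each is at least $(7/9)^2/K$, so its marginals belong to $\mathcal P$. Moreover,

$$K^BP(x)^2=P'(x)\prod_l(1+K|u_l|^2).$$

Apply (22) to $P'$, with $b=u-{\rm E}_{P'}X$. Together with Lemma 7 and (28), this gives

$${\rm E}_{P^*}\big[K^BP(X)\big]\le\frac{2e^{K\|u\|^2}e^{-rsB}}{Z(0)}\le e^{C/\epsilon}.$$

Hence $P(X)\le4K^{-B}e^{C/\epsilon}$ with probability at least $3/4$.

The set on which all three conditions hold has $P^*$-probability at least $1/4$. Its $P$-probability is therefore at least $Z(0)/4$. Dividing by the bound on individual probabilities proves the lemma. ∎

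*Proof of Theorem 1, part 2.* Let $n=\lfloor L/B\rfloor$. By Lemma 8, steps 1–3 produce at least

$$\exp\big(nB(\log K-rs-C\epsilon)\big) \tag{29}$$

different label sequences. We check their mismatch and the effect of step 4.

Let $\xi$ be the complete filter input. By (10) and (14), the response of $W$ to one input block has norm at most $\sqrt{C_0/\epsilon}$. After that block it decays geometrically with ratio $\lambda$.

Cut each response into segments of length $B$. For a fixed segment number, the segments of different responses have disjoint supports. Since $\lambda^B\le1/2$, the triangle inequality gives

$$\|W\xi\|\le3\sqrt{nC_0/\epsilon}\le C\sqrt{\epsilon L}.$$

In the sector, $|F|\le e^{-\Lambda}$ and $|W|^2\ge1/(1+\pi^2)$. Consequently

$$\mathcal E(F\xi)\le Ce^{-2\Lambda}\epsilon L\le CA^{-2}\eta^2wL .$$

This $C$ does not depend on $A$. Choose $A$ so that $\mathcal E(F\xi)\le\eta^2wL/4$.

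The vector $\sum_{l<nB}x_l$ records the deviations of the label counts from $nB/K$. It equals an entry of $(F/(1-z))\xi$. That filter is absolutely summable by Lemma 3, and every entry of $\xi$ has squared norm at most $C_0/\epsilon+4B$. Hence the number of labels added or changed in step 4 is bounded independently of $L$.

By this observation and Lemma 7, the final allocation differs from $F\xi$ by a sequence whose norm is bounded independently of $L$. For large $L$ its energy in the sector is at most $\eta^2wL/2$. Since $r/K\ge1/2$, (6) gives $\mathcal M\le\eta$.

Step 4 maps at most polynomially many sequences, as a function of $L$, to the same allocation. Finally, $s\le\sigma+C\epsilon$. Thus (29) yields (5), with $\kappa=\kappa_1$. ∎

## VI. Conclusion

We quantified how far the identification of CAESAR's sub-array patterns with the WMAR pattern can be improved by selecting the allocations. For fixed $K$, large arrays, and small $w$ and $\sigma$, the loss of agility is $(K-1)\sigma$ up to $O(w+e^{-\kappa/\sigma})$. Calibration against other fixed patterns can change the loss by no more than this error.

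The construction requires a sector containing many beamwidths. Its constants have not been optimized, and we make no achievability claim for small arrays. We have not determined the tradeoff for $\sigma>\sigma_0$, or whether the term $e^{-\kappa/\sigma}$ is necessary.

## Appendix

### A. Proof of Lemma 3

For $0<t<1$, Parseval's identity gives

$$(1-t^2)\sum_{n\ge0}d_nt^{2n}=\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-|F(te^{j\phi})|^2\big)\,d\phi .$$

Take $t=1-1/(2i+2)$. Since $d_n$ is nonincreasing, the left side is at least $d_i/2$.

On the right we use $1-\prod c_n\le\sum(1-c_n)$ for $c_n\in[0,1]$. Each of the nine factors $H$ contributes at most $1-H(0)^2=\epsilon$. For $2\omega\le|\phi|\le\pi$, the Poisson formula gives

$$1-|O_\Lambda(te^{j\phi})|^2\le\min\{1,\ Cw\Lambda(1-t)/\phi^2\}.$$

The contribution of $O_\Lambda$ is therefore at most $2w+C\sqrt{w\Lambda(1-t)}$. This proves (9).

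Next put $q(z)=(1-ze^{j\omega})(1-ze^{-j\omega})$. From (7),

$$O_\Lambda'=-\frac{2\Lambda\sin\omega}{\pi}\cdot\frac{O_\Lambda}{q},\qquad 0\le\frac{2\Lambda\sin\omega}\pi\le2 .$$

Let $F_1=F/H=\lambda^4O_\Lambda(z)q(z)^4q(\lambda z)^{-4}$. On the circle, write $\mu=\epsilon+|1-z|$. Since $\omega\le\pi\epsilon$, we have $|q(z)|\le C\mu^2$ and $|q(\lambda z)|\ge\mu^2/C$.

For $n\le3$, the $n$-th derivative of $F_1$ is a sum of boundedly many terms

$$O_\Lambda(z)\,q(z)^i\,q(\lambda z)^{-i'}\,p(z),\qquad i\ge4-n,\quad i'-i\le n,$$

where $p$ is a polynomial with bounded degree and coefficients. Each term is bounded by $C\mu^{-2n}$ and tends to zero at $e^{\pm j\omega}$. Thus $F_1$ is three times continuously differentiable on the circle.

Now $F/W=\sqrt\lambda\,(1-z)F_1/\epsilon$. For $1\le n\le3$, its $n$-th derivative in $z$ is at most $C\epsilon^{-1}\mu^{1-2n}\le C\epsilon^{-2n}$. The bound in the angular variable follows by the chain rule.

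Finally, $F/(1-z)=\sqrt\lambda F_1/(1-\lambda z)$ is also three times continuously differentiable. Its coefficients are therefore absolutely summable. ∎

### B. Proof of Lemma 4

We have $\|F\xi\|^2=\|y\|^2+\|e\|^2$ and $\|F\xi\|^2+\|W\xi\|^2\le\|\xi\|^2$. This proves (10).

For (11), extend the input by placing $f_ne_i/d_i$ at position $B+i-n$, for $0\le n\le i$. The output in the first block remains $y$, and the output at position $B+i$ becomes $e_i/d_i$. Since $F$ is a contraction,

$$\|y\|^2+\frac{|e_i|^2}{d_i^2}\le\|\xi\|^2+(1-d_i)\frac{|e_i|^2}{d_i^2}.$$

Rearranging gives (11).

For (12), we use Jackson's theorem [15, Ch. III]. A periodic function with a continuous third derivative bounded by $M$ is uniformly within $CMn^{-3}$ of a trigonometric polynomial of degree $n$. Let $\Psi_n$ be such an approximation to $\Psi=F/W$. By Lemma 3, the error is at most $C(\epsilon^2n)^{-3}$.

Split $W\xi=\chi'+\chi''$, where $\chi'$ is supported before position $B+n$ and $\chi''$ from that position onwards. Geometric decay and (10) give

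$$\|\chi'\|\le\sqrt{Q(y)},\qquad\|\chi''\|\le\lambda^n\sqrt{Q(y)}.$$

The sequence $\Psi_n\chi'$ vanishes from position $B+2n$ onwards, and $|\Psi|\le2/\epsilon$. The norm of $F\xi$ on that range is thus at most

$$\big(C(\epsilon^2n)^{-3}+2\lambda^n/\epsilon\big)\sqrt{Q(y)}.$$

Since $\lambda^n\le6(\epsilon n)^{-3}$, this proves (12). ∎

### C. Proof of Lemma 5

*1) The function $h_p$.* The Hessian of $-\log|\varphi_p|$ at zero is the covariance of $X$. This is at least $I/(2K)$ on $\mathcal V$, because

$${\rm Var}\langle\theta,X\rangle=\min_t\sum_kp_k(\theta_k-t)^2\ge|\theta|^2/(2K).$$

By compactness of $\mathcal P$, we can choose $\delta\le1$ so that on the ball $|\theta|\le2\delta$ we have ${\rm Re}\,\varphi_p\ge1/2$ and the function

$$U_p(\theta)=-\log|\varphi_p(\theta)|-\alpha|\theta|^2/2$$

is convex. It is even, vanishes at zero, and has gradient at most $C|\theta|$ on the ball.

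Extend $U_p$ to $\mathcal V$ as the supremum of its tangent planes at points of the ball. The extension is even and convex, and $0\le U_p\le C|\theta|^2$. Take $h_p=e^{-U_p}$.

*2) Points near $m$.* The function $|\varphi_p|$ is periodic with respect to the full-rank lattice

$$\Gamma=\{\theta\in\mathcal V:\theta_k-\theta_{k'}\in2\pi\mathbb Z\text{ for all }k,k'\},$$

and equals one only on $\Gamma$. By compactness there is $\gamma\in(0,1)$ such that

$$|\varphi_p(\theta)|\le(1+\gamma)^{-2}\quad\text{whenever }{\rm dist}(\theta,\Gamma)\ge\delta/2 .$$

Choose $\delta'\in(0,\delta/2]$ so that $G\ge(1+\gamma)^{-1}$ on the ball of radius $\delta'$.

If ${\rm dist}(m,\Gamma)\le\delta$, put a unit mass into $\nu_m^0$ at the nearest lattice point. Otherwise, put a mass $(1+\gamma)^{-1}$ into $\nu_m^1$ at $m$. In either case (19) holds for $|\theta-m|\le\delta'$, and the contribution to (20) is at most one.

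*3) Points far from $m$.* For $\tau>0$, let $b$ range over the $2r$ vectors that are $\pm\tau$ times the elements of an orthonormal basis of $\mathcal V$. Add to $\nu_m^1$ the measure with density

$$\Big(\frac\alpha{2\pi}\Big)^{r/2}\sum_b\exp\Big(\langle b,c-m\rangle-\frac{\tau^2}{2\alpha}-\frac{\tau\delta'}{\sqrt r}\Big).$$

Its integral against $G(\theta-c)$ is

$$\sum_b\exp\big(\langle b,\theta-m\rangle-\tau\delta'/\sqrt r\big).$$

This is at least one when $|\theta-m|\ge\delta'$, which completes (19).

Its integral against $G(e^{-s}(c-m))$ is

$$2re^{rs}\exp\Big(\frac{\tau^2(e^{2s}-1)}{2\alpha}-\frac{\tau\delta'}{\sqrt r}\Big).$$

The best choice of $\tau$ makes this

$$2re^{rs}\exp\Big(-\frac{\alpha\delta'^2}{2r(e^{2s}-1)}\Big).$$

For suitable $\kappa_0$ and $s_0$, it is at most $\frac12e^{-\kappa_0/s}$ whenever $s\le s_0$. This proves (20). ∎

### D. Proof of Theorem 6

*1) Fourier representation.* Write $\varphi_l=\varphi_{p_l}$ and $h_l=h_{p_l}$. Let $\psi$ and $\zeta$ be centered Gaussian vectors in $\mathcal V^B$ with covariances $\Sigma/\alpha$ and $D/\alpha$. Since $1/(2\alpha)=2K$,

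$$Z(b)={\rm E}\Big[e^{-j\langle\psi,b\rangle}\prod_l\varphi_l(\psi_l)\Big]. \tag{30}$$

For $c\in\mathcal V^B$ and a nonnegative function $\Phi$, completing the square gives

$${\rm E}\Big[\Phi(\psi)\prod_lG(\psi_l-c_l)\Big]=\Delta\,e^{-\alpha\|T^{\mathsf T}c\|^2/2}\ {\rm E}\,\Phi(\zeta+Dc). \tag{31}$$

For $J\subset\{0,\dots,B-1\}$, put $M_J={\rm E}\prod_{l\in J}h_l(\zeta_l)$. Let $M$ be its value for the full index set, and define

$$Z_0={\rm E}\prod_l(Gh_l)(\psi_l)=\Delta M .$$

For $l\notin J$, Jensen's inequality, Lemma 5 and (17) give $M_{J\cup\{l\}}\ge e^{-Cd_l}M_J$. Starting from the empty set proves (21).

Also $d_l\le1-T_{ll}^2\le2s$. If $s_1\le s_0$ is small enough, we obtain

$$M_J\le(1+\gamma)^{B-|J|}M\quad\text{for all }J. \tag{32}$$

*2) Upper bound.* Since $T$ is lower triangular,

$$(T^{\mathsf T}c)_l=T_{ll}(c_l-m_l),$$

where $m_l$ is a linear function of $c_{l+1},\dots,c_{B-1}$.

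Apply (19) successively for $l=B-1,B-2,\dots,0$. At step $l$, use the center $m_l$ determined by the integration variables already introduced. This yields the pointwise inequality

$$\prod_l|\varphi_l(\psi_l)|\le\sum_J\int\prod_lG(\psi_l-c_l)\prod_{l\in J}h_l(\psi_l-c_l)\,d\nu_J(c).$$

Here $\nu_J$ is the iterated measure that uses $\nu^0_{m_l}$ for $l\in J$ and $\nu^1_{m_l}$ for $l\notin J$.

Take expectations using (31). Anderson's inequality (15) bounds the expectation of the shifted factors $h_l$ by $M_J$. With (32) and $T_{ll}\ge e^{-s}$, we get

$${\rm E}\prod_l|\varphi_l(\psi_l)|\le Z_0\sum_J(1+\gamma)^{B-|J|}\int\prod_lG\big(e^{-s}(c_l-m_l)\big)\,d\nu_J(c).$$

Integrate $c_0$ and sum over its two types, then do the same for $c_1$, and so on. By (20),

$${\rm E}\prod_l|\varphi_l(\psi_l)|\le\big(1+e^{-\kappa_0/s}\big)^BZ_0. \tag{33}$$

Together with (30), this proves (22).

*3) Lower bound.* Let $\Pi$ be the law of $\psi$ reweighted by $\prod_l(Gh_l)(\psi_l)/Z_0$. By (31), it is also the law of $\zeta$ reweighted by $\prod_lh_l(\zeta_l)/M$. Put $\beta=\sum_ld_l^2$. By (17),

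$${\rm E}_\Pi\sum_l|\psi_l|^4\le C\beta .$$

The event $\mathcal A=\{\max_l|\psi_l|\le\delta\}$ therefore satisfies $\Pi(\mathcal A)\ge1-C\beta$.

Let $\vartheta_l$ be $\arg\varphi_l$ multiplied by a fixed smooth even cutoff that equals one on $|\theta|\le\delta$ and is supported in $|\theta|<2\delta$. The function $\vartheta_l$ is odd. Its gradient vanishes at zero because the labels have been centered. Hence $|\nabla\vartheta_l(\theta)|\le C|\theta|^2$.

The total phase $\Theta=\sum_l\vartheta_l(\psi_l)$ has mean zero under $\Pi$. Since $D\preceq I$, inequality (16) gives ${\rm E}_\Pi\Theta^2\le C\beta$.

By (18), the contribution of $\mathcal A$ to $Z(0)$ in (30) has real part

$$Z_0\,{\rm E}_\Pi[\mathbf 1_{\mathcal A}\cos\Theta]\ge Z_0(1-C\beta).$$

By (18) and (33), the contribution of its complement has modulus at most

$$Z_0\Big(\big(1+e^{-\kappa_0/s}\big)^B-\Pi(\mathcal A)\Big).$$

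Under (23) we conclude that

$$Z(0)\ge Z_0\big(2-e^{c_0}-Cc_0\big).$$

Choose $c_0$ so that $e^{c_0}\le2$ and the last factor is at least $1/2$. ∎

## References

[1] T. Huang, N. Shlezinger, X. Xu, D. Ma, Y. Liu, and Y. C. Eldar, "Multi-carrier agile phased array radar," arXiv:1906.06289, 2019.

[2] T. Huang, N. Shlezinger, X. Xu, Y. Liu, and Y. C. Eldar, "MAJoRCom: A dual-function radar communication system using index modulation," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] N. J. Myers, "Two-dimensional Fourier compressed sensing under a fixed readout budget per channel," arXiv:2607.03611, 2026.

[4] G. Freiman and S. Litsyn, "Asymptotically exact bounds on the size of high-order spectral-null codes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[5] J. Buhler, S. Golan, R. Pratt, and S. Wagon, "Littlewood polynomials, spectral-null codes, and equipowerful partitions," *Math. Comp.*, vol. 90, pp. 1435–1453, 2021.

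[6] C. S. Güntürk, "One-bit sigma-delta quantization with exponential accuracy," *Comm. Pure Appl. Math.*, vol. 56, 2003.

[7] P. Deift, C. S. Güntürk, and F. Krahmer, "An optimal family of exponentially accurate one-bit sigma-delta quantization schemes," *Comm. Pure Appl. Math.*, vol. 64, 2011.

[8] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. Univ. of California Press, 1958.

[9] A. Borichev, M. Sodin, and B. Weiss, "Spectra of stationary processes on $\mathbb Z$," in *50 Years with Hardy Spaces*. Birkhäuser, 2018.

[10] G. Kuperberg, S. Lovett, and R. Peled, "Probabilistic existence of regular combinatorial structures," *Geom. Funct. Anal.*, vol. 27, 2017.

[11] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, vol. 62, 2009.

[12] Y. Peres, W. Schlag, and B. Solomyak, "Sixty years of Bernoulli convolutions," in *Fractal Geometry and Stochastics II*. Birkhäuser, 2000.

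[13] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[14] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[15] A. Zygmund, *Trigonometric Series*, vol. I, 2nd ed. Cambridge Univ. Press, 1959.
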